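# The Exponential Cost of Free Initialization in Asynchronous Projective Splitting and Its ADMM-Like Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein's asynchronous projective splitting method, and the ADMM-like algorithm derived from it, may begin projecting before every block has returned a result. This paper shows that this freedom has an exponential worst-case cost. For any constant relaxation parameter and constant proximal parameters with $\mu_1\ne\mu_2$, we construct three-block linear programs and starting points with the following property. Delaying the first result of the third block by $K$ iterations keeps the constraint violation above a fixed fraction of the initial error for $2^{\Omega(K)}$ further iterations, all of them synchronous. After waiting for that result, the method would reach the same accuracy in a number of iterations independent of $K$. With a common proximal parameter, all-zero initialization and a sufficiently large fixed number of workers, one sweep through $n$ blocks can multiply the error by $2^{\Omega(n)}$. Both exponents have the right order. A related construction shows that, with enough blocks, no positive sequence of absolute subproblem tolerances guarantees convergence. Capping the stepsize reduces the worst-case amplification to order $\sqrt K$, which is sharp, and restores convergence under summable errors.

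## 1 Introduction

We study the decomposition of problems of the form

$$\min\ \sum_{i=1}^n f_i(y_i)\qquad\text{ST}\quad \sum_{i=1}^n y_i=0, \tag{1}$$

where each $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed proper convex. For a class of problems containing (1), Eckstein [3] proposed an asynchronous algorithm resembling the alternating direction method of multipliers (ADMM). It belongs to the projective splitting family [2, 5]. A coordinator stores one primal-dual pair per block, builds a halfspace from these pairs, and projects onto it. Workers replace the stored pairs as they finish their subproblems.

The main respect in which [3] generalizes the method of Combettes and Eckstein [2] is the way it starts. In [2], every block is evaluated before the first projection. In [3], the coordinator may store arbitrary pairs, which we call *placeholders*, and proceed as soon as one worker finishes. Until the last placeholder is replaced, the halfspaces need not contain the solutions. It is noted in [3] that the iterates may move away from the solutions during this period, and it is proved there that they still converge.

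To our knowledge, the size of this excursion has not been studied. The closest work is as follows:

- Johnstone and Eckstein adopt the same initialization in their asynchronous forward-step methods [6, 7], and prove convergence without a rate.
- The rate analyses in [8, 9] concern synchronous methods, in which placeholders play no role.
- The relative error criteria of [2, 3] keep every computed pair on the graph of its operator, so that the halfspaces remain valid. The ADMM also tolerates summable absolute errors [4], and Madariaga [10] has recently proposed an extension of [2] that tolerates such errors.

This paper determines the order of the damage that invalid halfspaces can do to the method of [3]. Let $K$ be the iteration at which the last placeholder is replaced.

Section 2 gives upper bounds. With a bounded number of workers, the initial error grows by a factor of at most $2^{O(K)}$. If the stepsize is capped, the factor is $O(\sqrt K)$.

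Section 3 contains the main result, Proposition 6. Both orders are attained on three-block linear programs whenever the two fast blocks use different proximal parameters. Without the cap, the method then needs exponentially many iterations to recover. If one task takes time $K+1$ and all others take time 1, waiting for that task gives a fixed relative accuracy in time $K+O(1)$, whereas starting without it takes time $2^{\Omega(K)}$.

Section 4 shows that exponential amplification requires neither unequal parameters nor a very slow task. It can occur in the first sweep through the blocks, from the all-zero start, with delays of at most one iteration. The number of workers needed depends only on the proximal and relaxation parameters.

Finally, [3] allows arbitrary pairs during any finite initial period, for instance to accommodate approximate operators. Section 5 shows that this allowance cannot be extended to errors that decay, however quickly. With enough blocks, the iterates can then diverge geometrically even when every $f_i$ is zero. This result concerns the unmodified iteration of [3], and we make no claim about the method of [10].

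All three constructions exploit the same fact: the projection stepsize is bounded in a synchronous iteration, but not in an asynchronous one.

## 2 The Algorithm and Some Upper Bounds

Let $T_1,\dots,T_n$ be maximal monotone operators on $\mathbb R^m$, where $n\ge2$. Define

$$\mathcal W=\Big\{w\in(\mathbb R^m)^n\ \Big|\ \sum_i w_i=0\Big\},\qquad \mathcal P=\mathbb R^m\times\mathcal W,$$

$$Z=\{(z,w)\in\mathcal P\mid w_i\in T_i(z),\ i=1,\dots,n\}.$$

As in [3], $\operatorname{Prox}^\mu_T(t)$ is the unique $(x,y)\in\operatorname{Gph}T$ with $x+\mu y=t$. We add to the method a cap $\Theta\in[1,\infty]$.

---

**Algorithm 1.** Start with $p^0=(z^0,w^0)\in\mathcal P$ and placeholders $(x_i^{-1},y_i^{-1})$, $i=1,\dots,n$. For $k=0,1,2,\dots$:

1. Each block $i$ in a set $I_k$ *reports from* some iterate $p^d$, where $0\le d=d(i,k)\le k$:
$$(x_i^k,y_i^k)=\operatorname{Prox}_{T_i}^{\mu}(z^d+\mu w_i^d),\qquad \mu=\mu_{i,d}.$$
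The other blocks keep their previous pairs.
2. With $\bar x^k=\frac1n\sum_i x_i^k$, set
$$u_i^k=x_i^k-\bar x^k,\qquad v^k=\sum_i y_i^k,\qquad G^k=(v^k,u^k),$$
$$\tau_k=\|G^k\|^2,\qquad \phi_k=\sum_i\langle z^k-x_i^k,\,y_i^k-w_i^k\rangle .$$
3. Set $\theta_k=\min\{\Theta,\ \rho_k\max\{0,\phi_k\}/\tau_k\}$, or $\theta_k=0$ if $\tau_k=0$.
4. Set $p^{k+1}=(z^{k+1},w^{k+1})=p^k-\theta_kG^k$.

---

For $\Theta=\infty$, this is [3, Algorithm 1] with identity linear maps and exact evaluations. We call iteration $k$ *synchronous* if every block reports from $p^k$ in it.

For problem (1) we take $T_i=(\partial f_i)^{-1}$. A report then consists of

$$y=\operatorname*{arg\,min}_{y}\Big\{f_i(y)-\langle z^d,y\rangle+\tfrac\mu2\|y-w_i^d\|^2\Big\},\qquad x=z^d+\mu(w_i^d-y)\in\partial f_i(y). \tag{2}$$

This is the ADMM-like method of [3, Section 4] with $M_i=-\mathrm{Id}$ and $b_i=0$. Here $z^k$ estimates the multiplier and $v^k$ is the constraint violation. (The later listings in [3] omit the positive part in step 3, but are presented as special cases of its Algorithm 1, which includes it.)

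**Assumption 1.** *The set $Z$ is nonempty, and the following hold:*

1. *$0<\underline\rho\le\rho_k\le\bar\rho<2$ and $0<\underline\mu\le\mu_{i,k}\le\bar\mu$ for all $i$ and $k$.*
2. *$I_0\cup\dots\cup I_K=\{1,\dots,n\}$.*
3. *Every pair stored at iteration $k$, other than a placeholder, was computed from some $p^d$ with $k-d\le L$.*

Parts 1–3 follow from [3, Assumption 5]. Throughout, $c$ and $C$ denote positive constants that depend only on the proximal and relaxation parameters and may change from line to line.

For $p=(z,w)\in\mathcal P$, define

$$h_k(p)=\sum_i\langle z-x_i^k,y_i^k-w_i\rangle=\langle z,v^k\rangle+\sum_i\langle x_i^k,w_i-y_i^k\rangle, \tag{3}$$

$$e_k(p)^2=\sum_i\big(\|z-x_i^k\|^2+\|w_i-y_i^k\|^2\big).$$

Thus $\phi_k=h_k(p^k)$. Write $e_k=e_k(p^k)$ and $s_k=\|p^{k+1}-p^k\|$, with $s_k=0$ for $k<0$. The *initial error* is

$$R=\min_{p^*\in Z}\big(\|p^0-p^*\|^2+e_{-1}(p^*)^2\big)^{1/2}.$$

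It accounts for the placeholders as well as for the starting point.

The next lemma is a quantitative form of standard projective splitting arguments; compare [2, 3, 8]. The only property of a report that it uses is the identity $x+\mu y=z^d+\mu w_i^d$.

**Lemma 2.** *Let Assumption 1 hold, and set $q^k=(\bar x^k,\operatorname{proj}_{\mathcal W}y^k)$ and $\kappa=\frac12\min\{\underline\mu,1/\bar\mu\}$. For all $p\in\mathcal P$:*

1. *$h_k(p)=\langle G^k,p-q^k\rangle$, $\ \|p-q^k\|\le e_k(p)$, and $\tau_k\le ne_k^2$.*
2. *$\|p^{k+1}-p\|^2\le\|p^k-p\|^2-(2/\bar\rho-1)s_k^2+2\theta_kh_k(p)$.*
3. *If $k\ge K$, then $e_k\le C\sqrt n\sum_{j=k-L}^ks_j$.*
4. *If iteration $k$ is synchronous, then $\phi_k\le\tau_k/\kappa$, and hence $\theta_k\le2/\kappa$.*

*Proof.* Expanding (3) gives
$$h_k(p)=\langle z-\bar x^k,v^k\rangle+\langle u^k,w-y^k\rangle.$$
Since $u^k\in\mathcal W$, this is the first identity. The bound on $\|p-q^k\|$ follows from convexity of the squared norm and nonexpansiveness of $\operatorname{proj}_{\mathcal W}$. The bound on $\tau_k$ holds because $v^k=\sum_i(y_i^k-w_i^k)$ and $u^k=\operatorname{proj}_{\mathcal W}\big((x_i^k-z^k)_i\big)$.

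For part 2, we have
$$\|p^{k+1}-p\|^2=\|p^k-p\|^2-2\theta_k(\phi_k-h_k(p))+s_k^2,$$
and step 3 gives $\theta_k\phi_k\ge s_k^2/\bar\rho$.

For part 3, let $\sigma=\sum_{j=k-L}^{k-1}s_j$. Fix $i$, and put $\alpha=z^k-x_i^k$ and $\beta=y_i^k-w_i^k$. Then $\alpha-\mu\beta=z^k-z^d+\mu(w_i^k-w_i^d)$ has squared norm at most $(1+\mu^2)\sigma^2$. Using
$$2\mu\langle\alpha,\beta\rangle=\|\alpha\|^2+\mu^2\|\beta\|^2-\|\alpha-\mu\beta\|^2,$$
summing over $i$, and applying part 1, we obtain

$$\kappa e_k^2-\frac{n\sigma^2}{2\kappa}\le\phi_k\le\sqrt{\tau_k}\,e_k. \tag{4}$$

If $e_k\le\sqrt n\,\sigma/\kappa$, we are done. Otherwise $\phi_k\ge\kappa e_k^2/2>0$ and $\sqrt{\tau_k}\ge\kappa e_k/2$, so
$$s_k=\min\Big\{\Theta\sqrt{\tau_k},\ \frac{\rho_k\phi_k}{\sqrt{\tau_k}}\Big\}\ge\frac{\kappa e_k}{2}\min\Big\{1,\frac{\underline\rho}{\sqrt n}\Big\}.$$

In a synchronous iteration, (4) holds with $\sigma$ replaced by $0$. Then $e_k\le\sqrt{\tau_k}/\kappa$, and part 4 follows. □

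If $(x,y)$ is a report of block $i$ from $p^d$ and $p^*=(z^*,w^*)\in Z$, monotonicity gives

$$\|x-z^*\|^2+\mu^2\|y-w_i^*\|^2\le\|z^d-z^*+\mu(w_i^d-w_i^*)\|^2\le(1+\mu^2)\|p^d-p^*\|^2. \tag{5}$$

**Proposition 3.** *Let Assumption 1 hold, and define $\Lambda$ by any of the following cases that applies:*

1. *$\Lambda=1$, if every block outside $I_0$ has its placeholder in $\operatorname{Gph}T_i$.*
2. *$\Lambda=\sqrt{1+\Theta K}$, if $\Theta<\infty$.*
3. *$\Lambda=C_W^K$, if at most $W$ reports are computed from any one iterate. Here $C_W$ depends only on $W$ and the parameter bounds.*

*Then $\operatorname{dist}(p^k,Z)\le\Lambda R$ for all $k$. For each $\varepsilon>0$, we have $\|v^k\|\le\sqrt{\tau_k}\le\varepsilon R$ at some iteration with*
$$K\le k\le K+L+Cn^2(L+1)^2\Lambda^2/\varepsilon^2.$$

*Proof.* Let $p^*$ attain the minimum defining $R$, and put $R_k=\|p^k-p^*\|$. A pair in $\operatorname{Gph}T_i$ contributes a nonpositive term to $h_k(p^*)$. By Lemma 2(2), $R_k$ is therefore nonincreasing for $k\ge K$, and for all $k$ in case 1. The placeholders contribute at most $R^2/2$ in total, so $R_{k+1}^2\le R_k^2+\Theta R^2$, which settles case 2.

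In case 3, Lemma 2(2) with $p=q^k$ gives $\|p^{k+1}-q^k\|\le\|p^k-q^k\|$. Hence $R_{k+1}\le R_k+2e_k(p^*)$. Let $V_k=R^2+\sum_{j\le k}R_j^2$. By (5), $e_k(p^*)^2\le CWV_k$, so $V_{k+1}\le CWV_k$. As $V_0\le2R^2$, the bound on $R_k$ follows.

In every case, Lemma 2(2) now gives $\sum_{k\ge K}s_k^2\le C\Lambda^2R^2$. Parts 1 and 3 of that lemma then give
$$\sum_{k\ge K+L}\tau_k\le Cn^2(L+1)^2\Lambda^2R^2,$$
which implies the last claim. □

Case 1 covers the initialization of [2]. We next show that the exponential factor in case 3 cannot be avoided.

## 3 One Late Report

We first construct trajectories in one dimension, and then embed them in solvable linear programs.

**Definition 1.** A *linear run* of length $K$ consists of iterations $0,\dots,K-1$ of Algorithm 1 with $m=1$, $w^0=0$ and zero placeholders, in which block $n$ does not report and each block $i<n$ has $f_i(y)=g_iy$. We call $g_i$ the *cost* of block $i$.

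By (2), a report in a linear run is

$$x=g_i,\qquad y=w_i^d+(z^d-g_i)/\mu. \tag{6}$$

We write the coordinates of a vector $y\in\mathbb R^2$ as $(y',y'')$, and $\iota$ denotes an indicator function.

**Lemma 4.** *Given a linear run of length $K$, choose $H\ge\Gamma>0$ such that $\Gamma$ bounds $|z^0|$ and all $|g_i|$, and $H$ bounds all $|y_i^k|$. Put $\ell=\sqrt{\Gamma H}$, and consider the linear program (1) with $m=2$ and*

$$f_i(y)=g_iy'+\iota\{|y'|/H+y''/\ell\le1\}\quad(i<n),\qquad f_n(y)=\iota\{y''=-(n-1)\ell\}. \tag{7}$$

*Run Algorithm 1 on it with the same schedule, parameters and initial data, all initial second coordinates being zero. Then:*

1. *Iterations $0,\dots,K-1$ reproduce the linear run in the first coordinates, and the second coordinates remain zero.*
2. *$Z$ is nonempty, and every $(z,w)\in Z$ has $z'=w_1'=\dots=w_n'=0$.*
3. *$0<R\le2n\ell$.*

*Proof.* Part 1 follows by induction. In each subproblem, the minimizer with the indicator omitted is $(y_i^k,0)$, and this point is feasible.

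Adding the inequalities in (7) shows that the only feasible point of (1) is
$$w_i^*=(0,\ell)\quad(i<n),\qquad w_n^*=(0,-(n-1)\ell).$$
Every subgradient $x$ of $f_i$, at any point, satisfies

$$|x'-g_i|\le x''\ell/H\quad(i<n),\qquad x'=0\quad(i=n), \tag{8}$$

and these conditions describe $\partial f_i(w_i^*)$ exactly. Since $\ell^2/H=\Gamma$, the vector $z^*=(0,\ell)$ satisfies all of them. This proves part 2.

Finally, $\|w^*\|^2=n(n-1)\ell^2>0$ and $|z^0|\le\ell$, so
$$0<R^2\le\big(2+n+2n(n-1)\big)\ell^2\le4n^2\ell^2.\qquad\square$$

The next lemma identifies a regime in which the direction of motion is constant while the stepsize grows geometrically.

**Lemma 5.** *Consider a linear run with $n=3$, $\Theta=\infty$ and constant parameters $\mu_1,\mu_2,\rho$, in which blocks 1 and 2 report from $p^k$ at every iteration $k$. Put*
$$a_i=1/\mu_i,\qquad S=a_1+a_2,\qquad A=a_1g_1+a_2g_2,\qquad \nu=-\frac{g_1+g_2}{3S}.$$
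*Suppose that $\nu(A-\nu)>0$, and that $v^j=\nu$ and $\phi_j>0$ for some $j$. Then, for all $k\ge j$,*
$$G^k=G^j,\qquad\theta_k=r^{k-j}\theta_j,\qquad\text{where}\quad r=1+\frac{\rho\,\nu(A-\nu)}{\tau_j}>1.$$

*Proof.* Since $x^k=(g_1,g_2,0)$, the vector $u^k$ is constant, with $u_3^k=S\nu$. From (6) and (3),
$$v^k=Sz^k-w_3^k-A,\qquad\phi_k=z^k(v^k-A)+a_1g_1^2+a_2g_2^2.$$
The first formula gives

$$v^{k+1}-\nu=(1-S\theta_k)(v^k-\nu). \tag{9}$$

Thus $v^k=\nu$ for all $k\ge j$. For these $k$, the second formula gives

$$\phi_{k+1}=\phi_k+\theta_k\,\nu(A-\nu). \tag{10}$$

Substituting $\theta_k=\rho\phi_k/\tau_j$ completes the proof. □

Now suppose that each of three blocks has its own worker. Every task takes one unit of time, except that the first task of block 3 takes $K+1$ units. In the computing model of [3], this produces the following *late-report schedule*:

- Blocks 1 and 2 report from $p^k$ at every iteration $k$.
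- Block 3 reports for the first time at iteration $K$, from $p^0$.
- Every iteration after $K$ is synchronous.

**Proposition 6.** *Fix $\rho\in(0,2)$ and $\mu_1,\mu_2,\mu_3>0$ with $\mu_1\ne\mu_2$. There exist $\lambda>1$, $c>0$ and $z^0\in\mathbb R^2$ such that the following hold when Algorithm 1 is run with these parameters under the late-report schedule, from $z^0$, $w^0=0$ and zero placeholders.*

1. *If $\Theta=\infty$, then for every sufficiently large $K$ there is a linear program of the form (7), with $n=3$, on which*
$$\operatorname{dist}(p^k,Z)\ge c\lambda^KR\quad\text{and}\quad\|v^k\|\ge cR\qquad\text{whenever}\quad K\le k\le K+c\lambda^K.$$
2. *If $\Theta<\infty$, then for every sufficiently large $K$ (depending on $\Theta$) there is such a program on which $\operatorname{dist}(p^K,Z)\ge c\sqrt{\Theta K}\,R$.*

*Proof.* We use the notation of Lemma 5, together with $a_3=1/\mu_3$. Because $a_1\ne a_2$, we may choose costs with
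$$g_1+g_2=3S,\qquad a_1g_1+a_2g_2=-2.$$
Then $\nu=-1$, $A=-2$ and $\nu(A-\nu)=1$. Start the linear run at $z^0=-3/S$, so that $v^0=\nu$. The two costs have opposite signs, and hence $\phi_0=\sum_{i\le2}a_i(z^0-g_i)^2>0$. By (9), whatever the value of $\Theta$,

$$p^k=p^0-\Sigma_kG^0,\qquad w_3^k=S\,\Sigma_k,\qquad\text{where}\quad\Sigma_k=\sum_{j<k}\theta_j. \tag{11}$$

Suppose first that $\Theta=\infty$. Lemma 5 gives $\Sigma_K=\theta_0(r^K-1)/(r-1)$. Let $\Gamma=\max\{|z^0|,|g_1|,|g_2|\}$. Let $H$ be a constant multiple of $r^K$ that bounds $\Gamma$, $\|p^K\|$, and the values $|y_i^k|$ given by (6) for $i\le2$ and $k\le K$. Then $w_3^K\ge c_1H$ for some $c_1\in(0,1]$ independent of $K$. Apply Lemma 4, and note that $R\le6\ell$ and that $H/\ell$ is a constant multiple of $r^{K/2}$. From now on we consider the run in $\mathbb R^2$.

*The stepsizes from iteration $K$ onward are bounded.* At iteration $K$, blocks 1 and 2 still obey (6), while block 3 reports
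$$x_3^K=(0,2\mu_3\ell),\qquad y_3^K=(-3a_3/S,\,-2\ell).$$
Thus $v^K=(-1-3a_3/S,\,-2\ell)$ and $\tau_K\ge4\ell^2=4\Gamma H$. By (3),
$$\phi_K\le CH+4\mu_3\ell^2\le CH,$$
so $\theta_K\le C$. For $k>K$, Lemma 2(4) gives $\theta_k\le C$.

*The first coordinates of $w^k$ move slowly.* Let $p^*$ be the point of $Z$ constructed in Lemma 4. No placeholder remains from iteration $K$ onward, so
$$\|p^k-p^*\|\le\|p^K-p^*\|\le CH\qquad(k\ge K).$$
By (5), $\|x_i^k\|\le CH$ for $k\ge K$. Substituting this into (8) gives the much stronger bound

$$|(x_i^k)'|\le\Gamma+C\ell\le C\ell\qquad(k\ge K). \tag{12}$$

Each iteration therefore changes $(w_3^k)'$ by at most $C\ell$. Consequently, for some constant $c_2>0$,

$$(w_3^k)'\ge c_1H/2\qquad\text{for}\quad K\le k\le K+c_2H/\ell. \tag{13}$$

By Lemma 4(2), $\operatorname{dist}(p^k,Z)\ge c_1H/2\ge c(H/\ell)R$ in this range.

*The constraint violation stays large.* We already know that $\|v^K\|\ge2\ell$. Suppose that $\|v^k\|\le c_1\ell/4$ for some $k>K$ in the range (13), and drop the superscript $k$. The constraints in (7) give
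$$v''\le-\frac{\ell}{H}\big(|y_1'|+|y_2'|\big).$$
Hence $|y_1'|+|y_2'|\le c_1H/4$, and so $|y_3'|\le c_1H/4+\ell$.

The iteration is synchronous, so $y_i'=w_i'+a_i(z'-x_i')$ for all three blocks. Summing over $i$ and using (12) yields $|z'|\le C\ell$. The equation for $i=3$ then gives $|w_3'|\le c_1H/4+C\ell$, which contradicts (13) when $K$ is large. Thus $\|v^k\|>c_1\ell/4\ge c_1R/24$. Part 1 follows with $\lambda=\sqrt r$.

Now suppose that $\Theta<\infty$. Equation (10) still holds, so $\theta_k$ grows geometrically until it reaches $\Theta$ and then stays there. Hence $\Sigma_K\ge\Theta K/2\ge1$ for large $K$. By (11), Lemma 4 applies with the same $\Gamma$ and with $H=C\Sigma_K$. It gives
$$\operatorname{dist}(p^K,Z)\ge S\,\Sigma_K\ge c\sqrt{\Sigma_K}\,R.\qquad\square$$

**Remark 1.** If the coordinator waits for block 3, every iteration is synchronous. By Proposition 3(1), it then reaches $\|v^k\|\le\varepsilon R$ within $K+O(\varepsilon^{-2})$ units of time. If it does not wait and $\varepsilon<c$, it needs at least $K+c\lambda^K$ units on the programs of part 1. Stopping before iteration $K$ does not help, because the placeholder of block 3 lies at distance $2\ell\ge R/3$ from $\operatorname{dom}f_3$. These runs satisfy all the hypotheses of [3, Proposition 19].

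**Remark 2.** For suitable parameters one may also take $z^0=0$. Let $\mu_1=9/14$, $\mu_2=3$, $\rho=1$ and $(g_1,g_2)=(-1,2)$. Then $S=17/9$, $A=-8/9$ and $\nu=-3/17$. The all-zero start gives $\phi_0=26/9$ and $\tau_0=442/81$, so $\theta_0=1/S$. By (9), $v^1=\nu$. Also $z^1=-8/17$, which gives $\phi_1>0$. Lemma 5 applies with $j=1$ and $r=4182/4073$, and the proof of part 1 goes through as before.

**Remark 3.** These are worst-case examples. By (9), the relation $v^k=\nu$ is unstable once $\theta_k>2/S$, so we do not suggest that the behavior is typical. We also do not determine the best base $\lambda$.

## 4 One Sweep with a Common Proximal Parameter

Proposition 6 uses unequal proximal parameters and one very slow task. We now remove both features, at the price of using many blocks. This section bounds the distance traveled, but not the recovery time.

**Proposition 7.** *Fix $\mu>0$ and $\rho\in(0,2)$, and let $\Theta=\infty$, $\mu_{i,k}=\mu$ and $\rho_k=\rho$. There exist $W$ and $\lambda>1$ such that, for every sufficiently large $n$, there are a linear program of the form (7) and a schedule with these properties:*

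1. *Each block reports exactly once in iterations $0,\dots,K$, where $K\le n$.*
2. *All delays are 0 or 1, and at most $W$ tasks are in progress at any time.*
3. *Starting from $p^0=0$ and zero placeholders, $\operatorname{dist}(p^K,Z)\ge\lambda^nR$.*

*Proof.* Put $a=1/\mu$. We will choose integers $b\ge2$ and $B\ge5b$, in that order, depending only on $\mu$ and $\rho$. The constants $c$ and $C$ may depend on $b$, but not on $B$, $k$ or $n$. Let
$$K=2+\lfloor(n-3-b)/(3B)\rfloor.$$
We build a linear run in which the following new blocks report:

- At iteration 0, block 1 reports from $p^0$ with cost $1$.
- At iteration 1, block 2 reports from $p^0$ with cost $-1$, and $b$ blocks report from $p^1$ with costs $\xi_1,-\xi_1,0,\dots,0$.
- At iteration $k$, for $2\le k<K$, there are $B$ blocks reporting from $p^k$ with cost $-2\xi_k$, and $2B$ blocks reporting from $p^{k-1}$ with cost $\xi_k$.

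Between $1$ and $3B$ blocks remain, including block $n$. They report from $p^K$ at iteration $K$, and those other than $n$ have cost $0$. Properties 1 and 2 hold with $W=5B$. It remains to choose the $\xi_k$.

*Iteration 0.* Direct calculation gives
$$\theta_0=\frac{\rho a}{a^2+1-1/n},\qquad z^1=a\theta_0,\qquad w_1^1=\beta-\theta_0,\qquad w_i^1=\beta\quad(i>1),$$
where $\beta=\theta_0/n$. From iteration 1 onward the stored $x_i^k$ sum to zero. Thus $u^k=x^k$, and blocks that have not reported keep $w_i=\beta$.

Put $\zeta_0=0$, and for $k\ge1$ put $\zeta_k=z^k+\mu\beta$ and $U_k=\|x^k\|^2$. By (6), a new report from $p^d$ has $y=a(\zeta_d-g_i)$. Therefore $\tau_k=(v^k)^2+U_k$ for $k\ge1$, and

$$\begin{aligned}v^1&=ab\,\zeta_1,\\ v^k&=v^{k-1}+aB(\zeta_k+2\zeta_{k-1})&&(k\ge2),\\ \zeta_{k+1}&=\zeta_k-\theta_kv^k&&(k\ge1).\end{aligned} \tag{14}$$

Note also that $c\le z^1<\zeta_1\le C$.

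*The target trajectory.* With $\delta=5b/B\le1$, substitution shows that (14) is solved for $k\ge1$ by

$$\begin{aligned}v^k&=ab\,\zeta_1(-\tfrac32)^{k-1},\\ \zeta_k&=\zeta_1\big[(1+\delta)(-2)^{k-1}-\delta(-\tfrac32)^{k-1}\big],\\ \theta_k&=\big[3(1+\delta)(\tfrac43)^{k-1}-\tfrac52\delta\big]/(ab).\end{aligned} \tag{15}$$

These stepsizes are positive. The algorithm therefore follows (15) provided that each $\xi_k$ is chosen to satisfy

$$\theta_k\tau_k=\rho\phi_k, \tag{16}$$

with $\theta_k$ as in (15).

*Iteration 1.* We have $U_1=2+2\xi_1^2$, and (3) gives $\phi_1=z^1v^1-\theta_0+aU_1$. Thus (16) reads
$$(\rho a-\theta_1)U_1=v^1(\theta_1v^1-\rho z^1)+\rho\theta_0.$$
Since $\theta_1v^1\ge3\zeta_1$ and $\rho z^1<2\zeta_1$, the right side is at least $ab\zeta_1^2$. Fix $b$ so large that $4/(ab)\le\rho a/2$ and $ab\zeta_1^2\ge2\rho a$ for every $n$. Then $\theta_1\le\rho a/2$, and the equation determines a value $U_1\in[2,C_0]$, with $C_0$ independent of $B$ and $n$. This value gives a real $\xi_1$.

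*Iteration $k\ge2$.* Assume inductively that (16) holds at the earlier iterations and that $U_{k-1}\le C_0(9/4)^{k-2}$. Put $\Delta_k=\zeta_k-\zeta_{k-1}$. We have $U_k=U_{k-1}+6B\xi_k^2$, and (3) gives
$$\phi_k=h_{k-1}(p^k)+z^k(v^k-v^{k-1})+2aB\Delta_k\xi_k+6aB\xi_k^2.$$
Moreover,
$$\rho\,h_{k-1}(p^k)=\rho(\phi_{k-1}-\theta_{k-1}\tau_{k-1})=(1-\rho)\theta_{k-1}\tau_{k-1}.$$
Hence (16) becomes

$$6B(\theta_k-\rho a)\,\xi_k^2-2\rho aB\Delta_k\,\xi_k+E_k=0, \tag{17}$$

where
$$E_k=\theta_k\big((v^k)^2+U_{k-1}\big)-(1-\rho)\theta_{k-1}\tau_{k-1}-\rho z^k(v^k-v^{k-1}).$$
By (15) and the induction hypothesis,
$$|E_k|\le C3^k,\qquad|\theta_k-\rho a|\le C(4/3)^k,\qquad|\Delta_k|\ge c\,2^k.$$

An equation $\alpha\xi^2-2\gamma\xi+E=0$ with $\gamma\ne0$ and $\gamma^2\ge|\alpha E|$ has a real root with $|\xi|\le|E/\gamma|$. In (17) we have $\gamma^2\ge cB^24^k$ and $|\alpha E|\le CB4^k$. For $B$ large, independently of $k$ and $n$, there is thus a root with $|\xi_k|\le C(3/2)^k/B$. Enlarging $B$ if necessary,
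$$U_k\le C_0(9/4)^{k-2}+C(9/4)^k/B\le C_0(9/4)^{k-1},$$
which closes the induction.

*Embedding.* All costs are bounded in absolute value by $C(3/2)^K$, and all $y_i^k$ by $C2^K$. Lemma 4 applies with $\ell\le C3^{K/2}$, so $R\le Cn3^{K/2}$. On the other hand,
$$\operatorname{dist}(p^K,Z)\ge|\zeta_K|-\mu\beta\ge c\,2^K.$$
Property 3 follows for large $n$ with any $\lambda$ such that $1<\lambda<(2/\sqrt3)^{1/(3B)}$. □

**Remark 4.** This schedule is produced by $W$ workers whose tasks take one or two units of time. By Proposition 3(3), no sweep of at most $n$ iterations with $W$ workers can amplify the error by more than $2^{O(n)}$.

## 5 Inexact Subproblem Solutions

We now consider pairs that are slightly off the graphs at every iteration. A run has *tolerances* $\{\epsilon_k\}$ if each pair reported at iteration $k$ lies within distance $\epsilon_k$ of the exact pair and still satisfies $x+\mu y=z^d+\mu w_i^d$. This is what happens when a worker finds the minimizer in (2) approximately and then computes $x$ from it.

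**Proposition 8.** *Fix $\mu>0$ and $\rho\in(0,2)$, and let $\Theta=\infty$, $\mu_{i,k}=\mu$ and $\rho_k=\rho$. Let $n$ be even and sufficiently large in terms of $\mu$ and $\rho$. Consider (1) with $m=1$ and all $f_i=0$, so that $Z=\{0\}\times\mathcal W$. For every sequence of positive numbers $\{\epsilon_k\}$, there is a run with these tolerances such that:*

1. *All placeholders lie in the graphs of their operators.*
2. *Every block reports at every iteration $k\ge1$, with delay at most 1.*
3. *$|z^k|\ge(1+\rho/2)^k$ for all $k$.*

*Proof.* Write $n=2B$ and $a=1/\mu$. Start from $z^0=1$ and $w^0=0$, with a common placeholder $(0,y^{-1})$ to be chosen below. Any such pair lies in $\operatorname{Gph}T_i=\{0\}\times\mathbb R$.

Blocks $i\le B$ report from $p^k$ at every $k\ge0$, with the inexact pair
$$x_i^k=\xi_k,\qquad y_i^k=w_i^k+a(z^k-\xi_k).$$
Its error is $\sqrt{1+a^2}\,|\xi_k|$. Blocks $i>B$ report exactly from $p^{k-1}$ at every $k\ge1$, so that $x_i^k=0$ and $y_i^k=w_i^{k-1}+az^{k-1}$.

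By symmetry, $w_i^k=\omega_k$ and $u_i^k=\xi_k/2$ for $i\le B$, and the other blocks have the opposite values. Define $\chi_k=\omega_k+az^k+y_n^k$. Then

$$v^k=B(\chi_k-a\xi_k),\qquad\chi_{k+1}=2az^k-\theta_k(\xi_k/2+av^k). \tag{18}$$

The placeholder lets us choose $\chi_0$ freely.

Suppose that $\eta=-\chi_k/z^k$ is positive. Let $t$ range over the interval
$$J=\{t:\ |at-1/\rho-1/2|\le1/8\},$$
and take $B$ large enough that $t\le aB/2$ on $J$. Set $\xi_k=B\chi_k/(aB-t)$. Then $|\xi_k|\le2|\chi_k|/a$, and
$$v^k=-t\xi_k,\qquad\tau_k=\xi_k^2(t^2+B/2),\qquad\phi_k=-(aB+t)\xi_kz^k+aB\xi_k^2>0.$$
It follows that $-\theta_k\xi_k=z^kP(t)$, where
$$P(t)=\rho\,\frac{aB+t+aB^2\eta/(aB-t)}{t^2+B/2}.$$
By (18),

$$z^{k+1}/z^k=1-tP(t),\qquad\chi_{k+1}/z^k=2a-(at-\tfrac12)P(t). \tag{19}$$

As $B\to\infty$ and $\eta\to0$, the function $P$ tends to $2\rho a$ uniformly on $J$. In this limit, the first expression in (19) is at most $-1-3\rho/4$ throughout $J$. The second takes the values $\pm a\rho/4$ at the endpoints of $J$. Hence there is an $\eta_0>0$ such that, for all large $B$ and all $\eta\in(0,\eta_0]$:

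- $z^{k+1}/z^k\le-(1+\rho/2)$ for every $t\in J$.
- $\chi_{k+1}/z^k$ takes every value in $[0,a\rho/8]$ as $t$ ranges over $J$.

We may therefore choose $t$ so that $\chi_{k+1}$ is nonzero, has the sign of $z^k$, and is as small as we wish. In particular, we can ensure that
$$0<-\chi_{k+1}/z^{k+1}\le\eta_0,\qquad 2\sqrt{1+a^2}\,|\chi_{k+1}|/a\le\epsilon_{k+1}.$$
Choosing $\chi_0<0$ to satisfy the same two conditions at index $0$ starts the induction. □

In this example $\tau_k$ can be made arbitrarily small, so a stopping test based on $\tau_k$ would end the run. What fails is the convergence of the iterates. The cap repairs this failure, by a standard quasi-Fejér argument [1]. For an earlier method of this family that tolerates summable errors, see [10].

**Proposition 9.** *Suppose that Assumption 1 holds, $\Theta<\infty$, and the run has tolerances with $\sum_k\epsilon_k<\infty$. Then $\{p^k\}$ converges to a point of $Z$.*

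*Proof.* For $k\ge K$, let $\delta_k$ be the distance between the vector of stored pairs and the vector of corresponding exact pairs. Then $\delta_k\le\sqrt n\sum_{j=\max\{0,k-L\}}^k\epsilon_j$, so $\{\delta_k\}$ is summable.

Fix $p^*\in Z$, and let $D_k=\max_{j\le k}\|p^j-p^*\|$. Monotonicity and (5), applied to the exact pairs, give
$$h_k(p^*)\le C\sqrt n\,D_k\delta_k+\delta_k^2/2.$$
By Lemma 2(2),
$$1+D_{k+1}^2\le(1+D_k^2)\big(1+C\Theta\sqrt n\,(\delta_k+\delta_k^2)\big),$$
so $\{D_k\}$ is bounded. The positive parts of the terms $\theta_kh_k(p^*)$ are therefore summable. Lemma 2(2) now shows that $\|p^k-p^*\|$ converges and that $s_k\to0$.

By Lemma 2(3), $e_k\to0$. Since also $\delta_k\to0$ and the graphs are closed, every limit point of $\{p^k\}$ lies in $Z$. Taking such a limit point as $p^*$ proves convergence. □

**Remark 5.** By Lemma 2(4), the cap $\Theta=2/\kappa=4\max\{\bar\mu,1/\underline\mu\}$ never alters a synchronous iteration. The uncapped synchronous method thus tolerates summable errors, and the divergence in Proposition 8 is caused by the delay of one iteration. This cap requires no knowledge of the delays or of the problem data. With it, the initialization of [3] can be kept at a cost of a factor $1+\Theta K$ in the iteration bound of Proposition 3.
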